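# Tight Bounds on the Cost of Dimension-Wise Composition for Euclidean Metric Differential Privacy in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

*Metric differential privacy (mDP)* on $\mathbb R^N$ can be enforced by bounding the privacy loss along each axis and composing the bounds. This rule underlies Qiu's interpolation framework. For the $\ell_p$ norm, an equal split leaves each axis a fraction $N^{-(1-1/p)}$ of the budget.

We ask how much of this loss is necessary. The *price* of the rule is the worst-case factor by which its budget must grow to match the best mDP mechanism, for losses in $[0,1]$ and up to a small fixed additive error. For the Euclidean norm, the price is $\Theta(\sqrt N)$ in the given coordinates, even with optimal budget allocation, but it is $\Theta(\sqrt{\log N})$ in the best axes. A random rotation attains the upper bound for every prior and every finite output set. The lower bound comes from one two-output task that is hard for all axes, orthogonal or not. With $N+k$ axes, $0\le k\le N$, the price is $\Theta\big(\sqrt{\log(2+N/(k+1))}\big)$. For each fixed $p\notin\{1,2\}$, the price of the best $N$ axes is polynomial in $N$. These results concern utility and do not reduce running time.

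## 1 Introduction

Locations, embeddings and sensor readings are points of a continuous space, and nearby points are the ones that most need to be indistinguishable. *Metric differential privacy* [2, 3] expresses this by requiring the log-probability of each output to be Lipschitz in the input. On a finite domain, the best such mechanism solves a linear program [4]. On a continuous domain, that program has infinitely many constraints.

Qiu [1] addresses this by optimizing on a grid of anchors and interpolating one coordinate at a time. Privacy follows from *dimension-wise composition*: budgets $\epsilon_1,\dots,\epsilon_N$ along the axes give $\ell_p$-norm mDP with budget $\|(\epsilon_\ell)\|_q$, where $1/p+1/q=1$. Later work uses the same kind of composition [5, 6].

The rule fragments the budget. For $p=2$, an equal split gives each axis $\epsilon/\sqrt N$. Qiu lists this as a limitation and proposes better budget allocation as future work [1, Appendix E.3]. The factor $\sqrt N$ looks unavoidable, since every linear isomorphism between $\ell_1^N$ and $\ell_2^N$ has distortion at least $\sqrt N$.

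**Our contributions.** We show that budget allocation cannot remove this factor in the worst case, while rotating the grid reduces it to $\sqrt{\log N}$. No choice of $N$ axes does better. Table 1 lists the bounds on the price (**Definition 3**), which is defined for losses in $[0,1]$ and a fixed additive tolerance of at most $1/20$.

| Norm and axes | By comparing norms | This paper |
|---|---|---|
| any $p$, given coordinates | $N^{1-1/p}$ | $\Theta(N^{1-1/p})$ |
| $p=2$, best $N$ axes | $\sqrt N$ | $\Theta(\sqrt{\log N})$ |
| $p=2$, best $N+k$ axes, $1\le k\le N$ | $O\big(\sqrt{(N/k)\log(2+N/k)}\big)$ | $\Theta\big(\sqrt{\log(2+N/k)}\big)$ |
| $2<p\le\infty$, best $N$ axes | $O(\sqrt N)$ | $N^{1/2-1/p}$, up to $O(\sqrt{\log N})$ |
| $1<p<2$, best $N$ axes | $N^{1-1/p}$ | $\Omega(N^{(p-1)(2-p)/p^2})$ and $O(N^{1/p-1/2}\sqrt{\log N})$ |

*Table 1: The price of dimension-wise composition. The middle column gives the upper bounds that follow from known results (Section 2.3).*

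In summary:

- We prove a two-point inequality for arbitrary Euclidean Lipschitz functions in random axes (**Proposition 1**).
- We use it to simulate every Euclidean mDP mechanism with finitely many outputs by a dimension-wise one (**Theorem 1**). Privacy holds for every rotation, and accuracy holds at each input on average over the rotation.
- We deduce that Qiu's linear program, run on a sufficiently fine rotated grid with an equal split, attains the optimal Euclidean price up to a constant (**Corollary 1**).
- We construct tasks that are hard for all axes and allocations at once (**Theorems 2 and 3**).

Section 2 defines the problem and Section 3 outlines the construction. Sections 4 and 5 give the upper bounds, and Section 6 gives the lower bounds. Section 7 discusses earlier work and Section 8 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

Throughout, $N\ge2$, $|\cdot|$ is the Euclidean norm, and $1/p+1/q=1$. We write $\mathrm{TV}$ for total variation distance and $C$ for absolute constants. A *random rotation* is a Haar-distributed orthogonal matrix.

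### 2.1 $\ell_p$-norm mDP and Dimension-Wise Mechanisms

A mechanism $\mathcal M$ assigns to each $x\in\mathbb R^N$ a distribution $z(\cdot\mid x)$ on a finite set $\mathcal Y$.

**Definition 1 (mDP).** $\mathcal M$ is *$(\epsilon,d_p)$-mDP* if $z(y\mid x)\le e^{\epsilon\|x-x'\|_p}z(y\mid x')$ for all $x,x',y$.

**Definition 2 (Dimension-wise mechanism).** A matrix $A\in\mathbb R^{m\times N}$ is *$p$-admissible* if $\|Av\|_1\le\|v\|_p$ for all $v$. A mechanism is *dimension-wise on $A$ with budget $\epsilon$* if it has the form $x\mapsto\mathcal M'(Ax)$, where $\mathcal M'$ is $(\epsilon,d_1)$-mDP on $\mathbb R^m$.

The condition on $\mathcal M'$ only needs checking for inputs that differ in one coordinate. If $A$ is $p$-admissible, the resulting mechanism is $(\epsilon,d_p)$-mDP. The rows of $A$ specify both the $m$ axes and their shares of the budget.

For $A=\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)/\epsilon$, admissibility is exactly the composition condition of [1, Theorem 1]. The normalized interpolant of [1], extended outside its box by clamping each coordinate, is dimension-wise on such a matrix.

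**Threat model.** The adversary knows the mechanism and the matrix $A$. In particular, rotations are public.

### 2.2 Utility and the Price of Composition

A *task* consists of a prior $\pi$ with bounded support, a finite set $\mathcal Y$, and a measurable loss $\mathcal L(x,y)\in[0,1]$. Let $\mathrm{OPT}_p(\epsilon)$ be the infimum of the expected loss over $(\epsilon,d_p)$-mDP mechanisms on $\mathbb R^N$. Let $\mathrm{OPT}_A(\epsilon)$ be the infimum over mechanisms that are dimension-wise on $A$ with budget $\epsilon$.

**Definition 3 (Price).** Fix a tolerance $\eta_0\in(0,1/20]$. The *price* of a family of $p$-admissible matrices is the infimum of all $K>0$ such that, for every task and every $\epsilon>0$, some $A$ in the family satisfies
$$\mathrm{OPT}_A(K\epsilon)\le\mathrm{OPT}_p(\epsilon)+\eta_0 .$$
We write $K_p^{\mathrm{fix}}(N)$ for the price of the diagonal $p$-admissible matrices, and $K_p(N,m)$ for that of all $p$-admissible $m\times N$ matrices.

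The axes and budgets may therefore depend on the task. Constants in upper bounds on the price depend only on $\eta_0$. Constants in lower bounds are absolute.

### 2.3 Limitations of Comparing Norms

Suppose that $\|Av\|_1\le\|v\|_p\le K\|Av\|_1$ for all $v$. Then an $(\epsilon,d_p)$-mDP mechanism is $(K\epsilon,d_1)$-mDP as a function of $Ax$. If $m>N$, it extends from the range of $A$ to $\mathbb R^m$ with twice that budget [7].

Known Banach–Mazur distances [8] and Euclidean sections of $\ell_1^m$ [9, 10] now give the middle column of Table 1. For $p=2$ and $m=N$, this argument cannot beat $\sqrt N$.

A random rotation does make the two norms comparable on a fixed set of $e^{cN}$ points, for a small constant $c$. A continuous domain, however, contains pairs that differ along a single axis, whatever the rotation. These pairs suffer the full distortion.

## 3 Framework

Let $\mathcal M$ be $(1,d_2)$-mDP, so each $f_y=\ln z(y\mid\cdot)$ is 1-Lipschitz. Given a rotation $U$, we build a dimension-wise imitation of $\mathcal M$ in three steps.

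① **Localization.** Add Laplace noise to the rotated coordinates to obtain a large window that probably contains the input.

② **Envelope.** Replace each $f_y$ by a function with slope $O(\sqrt{\log N/N})$ along each rotated axis, computed from the values of $f_y$ in the window.

③ **Normalization.** Exponentiate, normalize and sample.

**Intuition behind the design.** Suppose $x'$ lies on a rotated axis through $x$. Concentration of measure says that $f(x')$ is close to the average of $f$ on a sphere around $x$. That average can be far from $f(x)$, as $f=|\cdot-x|$ shows. So concentration around $x$ alone does not compare $f(x)$ with $f(x')$.

We use concentration around both points. Complete $x,x'$ to an equilateral triangle with third vertex $x''$. Seen from $x$, the points $x'$ and $x''$ lie on one sphere, so $f(x')\approx f(x'')$. Seen from $x'$, the same reasoning gives $f(x)\approx f(x'')$. Hence $f(x)\approx f(x')$, unless $U$ is atypical for one of the two points.

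We measure how atypical $U$ is for $x$ by a *defect* $D(x,U)$. Localization gives the defect an exponential moment, which avoids a union bound over the outputs.

## 4 Lipschitz Functions in Random Axes

We treat $m=N+k$ axes for all $0\le k\le N$ at once. Let $W\in\mathbb R^{m\times N}$ have orthonormal columns, and let $s\in[1,m]$ satisfy
$$|v|\le\|v\|_W/\sqrt s\quad\text{for all }v,\qquad\text{where }\|v\|_W:=\|Wv\|_1. \tag{1}$$
For $k=0$, take $W=I$ and $s=1$. For $k\ge1$, the Garnaev–Gluskin theorem (fact F3 in Appendix A) gives a choice with $m/s\le C(m/k)\ln(em/k)$.

Let $B$ be the unit ball of $\|\cdot\|_W$ and let $\|\cdot\|_*$ be the dual norm. For $0<\eta\le1/4$, set
$$\Lambda=\ln\frac{em}{s\eta},\qquad \kappa=12C_1\sqrt{\Lambda/N},\qquad \tau=\frac{2\Lambda}{\kappa}, \tag{2}$$
where $C_1$ is the absolute constant of Lemma 2 below. When $k=0$, the two norms are $\ell_1$ and $\ell_\infty$, and $\kappa=O(\sqrt{\log(N/\eta)/N})$.

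**Lemma 1 (Noise in the Dual Norm).** *If $G$ is standard Gaussian in $\mathbb R^N$, then $\mathbb E\|G\|_*\le3\sqrt\Lambda$. If $\xi\in\mathbb R^m$ has independent coordinates of density $\frac12e^{-|t|}$, then $\Pr[\|W^\top\xi\|_*>2\Lambda]\le\eta$.*

To make room for the third vertex of the triangle, put $T=B+s^{-1/2}\mathbb D$, where $\mathbb D$ is the unit disc in the plane of the first two coordinates. For a Euclidean 1-Lipschitz function $f:\mathbb R^N\to\mathbb R$ and $t,R>0$, define
$$\omega_{t,R}(x,U)=\max\big\{|f(x+Uv)-f(x+Uw)| : v,w\in tT,\ |v|=|w|\le R\big\}.$$

**Lemma 2 (Oscillation on Spheres).** *There is an absolute constant $C_1\ge1$ such that, for every $x$ and every $u\ge1$, a random rotation satisfies*
$$\Pr\Big[\omega_{t,R}(x,U)>\frac{C_1}{\sqrt N}\big(t\sqrt\Lambda+uR\big)\Big]\le Ne^{-u^2}.$$

Both lemmas are proved in Appendix B.1.

**Proposition 1 (Two-Point Inequality).** *For every Euclidean 1-Lipschitz $f:\mathbb R^N\to\mathbb R$ there is a continuous function $D(x,U)\ge0$ with the following properties.*

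*(a) For every $x$, $\ \mathbb E_U\,e^{D(x,U)}\le1+\eta$.*

*(b) For every orthogonal $U$ and all $x,x'$ with $\|U^\top(x'-x)\|_*\le2\tau$,*
$$|f(x)-f(x')|\le\kappa\|U^\top(x'-x)\|_W+D(x,U)+D(x',U)+\eta .$$

*Proof Sketch.* Let $D$ be the largest excess of the oscillation over $\kappa t/4$, across dyadic scales $t$. The equilateral triangle gives (b). For the displacements $v$ allowed in (b), we have $|v|^2\le2\tau\|v\|_W$. This turns the Gaussian tails of Lemma 2 into one exponential tail valid at all scales, which gives (a). The complete proof is in Appendix B.2. ∎

## 5 Dimension-Wise Simulation of Arbitrary Mechanisms

Let $\mathcal M$ be $(\epsilon,d_2)$-mDP. After rescaling the domain, we may assume $\epsilon=1$. An output with probability zero at one input has probability zero everywhere, and we discard it. Let $D_y$ be the defect that Proposition 1 assigns to $f_y=\ln z(y\mid\cdot)$.

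### 5.1 Steps ①–③

For each $U$, define a mechanism on inputs $\zeta\in\mathbb R^m$ as follows.

① Draw $\xi$ as in Lemma 1 and put $c=\zeta+\xi/\kappa$. The window is
$$X_c=\{x'\in\mathbb R^N:\|U^\top x'-W^\top c\|_*\le\tau\}.$$

② For each $y\in\mathcal Y$, put
$$h_y(\zeta,c)=\max_{x'\in X_c}\big[f_y(x')-D_y(x',U)-\kappa\|\zeta-WU^\top x'\|_1\big].$$

③ Output $y$ with probability proportional to $e^{h_y(\zeta,c)}$.

Let $\mathcal M_U(x)$ be this mechanism run on $\zeta=WU^\top x$. Put $A_U=WU^\top/\sqrt m$, which is 2-admissible by the Cauchy–Schwarz inequality.

**Theorem 1 (Simulation in Random Axes).** *Let $0\le k\le N$ and $0<\delta<1$, and put*
$$K=C\sqrt{\ln\Big(2+\frac N{k+1}\Big)+\ln\frac1\delta}\,.$$
*For every $(\epsilon,d_2)$-mDP mechanism $\mathcal M$ on $\mathbb R^N$ with finitely many outputs, the construction with $\eta=\delta/4$ satisfies:*

*(a) for every orthogonal $U$, the mechanism $\mathcal M_U$ is dimension-wise on $A_U$ with budget $K\epsilon$;*

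*(b) for every $x\in\mathbb R^N$, $\ \mathbb E_U\,\mathrm{TV}(\mathcal M_U(x),\mathcal M(x))\le\delta$.*

*Proof Sketch.* Each step costs $\kappa$ per unit of $\ell_1$ distance in $\zeta$. When $x$ lies in the window, Proposition 1(b) places $h_y$ within $D_y(x,U)+\eta$ of $f_y(x)$. Proposition 1(a) then bounds the total change in probability. The complete proof is in Appendix B.3. ∎

The factor $K$ does not depend on the number of outputs or the size of the domain.

### 5.2 Consequence for Anchor Perturbation Optimization

One need not carry out this construction, because its existence is enough to analyze the linear program *Approx-APO* of [1].

That program chooses a distribution at each anchor of a grid of spacing $\Delta$. Probabilities at neighbors along axis $\ell$ may differ by a factor of at most $e^{\epsilon_\ell\Delta}$. The objective is the expected loss of the multilinear average of the corner distributions. The mechanism actually used is their normalized geometric mean with the same weights. It is $(2\|(\epsilon_\ell)\|_2,d_2)$-mDP [1, Proposition 3].

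**Corollary 1.** *Fix a task and let $K$ be as in Theorem 1 with $k=0$. Cover the support of the prior by a box-shaped grid of spacing $\Delta$ whose axes are the columns of a random rotation. Solve Approx-APO with $\epsilon_\ell=K\epsilon/\sqrt N$ for every $\ell$. The resulting mechanism is $(2K\epsilon,d_2)$-mDP, and its expected loss, averaged over the rotation, is at most*
$$\mathrm{OPT}_2(\epsilon)+\delta+2K\epsilon\sqrt N\,\Delta .$$

The proof is in Appendix B.4.

## 6 Lower Bounds for All Axes and Allocations

The gradients of the log-probabilities of a dimension-wise mechanism with budget 1 lie in the zonotope
$$P_A=\{A^\top\sigma:\sigma\in[-1,1]^m\},$$
whose support function is $v\mapsto\|Av\|_1$. A distribution of gradients that escapes all these zonotopes yields a hard task.

**Proposition 2 (From Gradients to Tasks).** *Let $\mathcal A$ be a compact set of $m\times N$ matrices, let $H>0$, and let $0<\beta<1$. Suppose a random vector $g$ with $0<\|g\|_q\le1$ satisfies $\Pr[g\notin HP_A]>\beta$ for every $A\in\mathcal A$. Then for every $b>0$ there is a task with two outputs and 0–1 loss such that*
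$$\mathrm{OPT}_p(1)\le\frac2b,\qquad \mathrm{OPT}_A(K)\ge\frac{\beta}{1+e^{Kb/H}}\quad\text{for all }A\in\mathcal A,\ K>0 .$$

*Proof Sketch.* The prior is uniform on many distant balls. Each ball is painted in stripes of two colors, normal to its own sample of $g$. The task is to report the color of the input. The complete proof is in Appendix B.5. ∎

Take $\beta=1/3$ and $b=100$. The best mDP mechanism then errs with probability at most $0.02$. Every dimension-wise mechanism on a matrix in $\mathcal A$ with budget at most $H/100$ errs with probability above $0.08$. The families in Definition 3 are compact, so for each of them
$$\Pr[g\notin HP_A]>\tfrac13\ \text{ for all }A\text{ in the family}\quad\Longrightarrow\quad\text{price}\ge H/100. \tag{3}$$
One task serves for all $A$, so choosing the axes at random does not evade the bound.

**Theorem 2 (The Euclidean Price).** *For $N\ge2$ and $0\le k\le N$,*
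$$K_2(N,N+k)=\Theta\Big(\sqrt{\ln\big(2+\tfrac N{k+1}\big)}\Big).$$
*In particular, $K_2(N,N)=\Theta(\sqrt{\log N})$.*

*Proof Sketch.* Theorem 1 gives the upper bound. For the lower bound, take $g$ to be a scaled Gaussian vector. Cover $P_A$ by $2^k\binom{N+k}{k}$ parallelepipeds. Admissibility forces half the edges of each to be short, so each has small Gaussian measure. The complete proof is in Appendix B.6. ∎

**Theorem 3 (Fixed Axes and Other Norms).** *Let $N\ge2$.*

*(a) For $1\le p\le\infty$, $\ K_p^{\mathrm{fix}}(N)=\Theta(N^{1-1/p})$.*

*(b) For $1\le p\le\infty$, $\ K_p(N,N)=O\big(\min\{N^{1-1/p},\ N^{|1/2-1/p|}\sqrt{\log N}\}\big)$.*

*(c) For $2<p\le\infty$ and every $m$, $\ K_p(N,m)=\Omega(N^{1/2-1/p})$.*

*(d) For $1<p<2$, $\ K_p(N,N)=\Omega\big(N^{(p-1)(2-p)/p^2}\big)$.*

*Hence, for fixed $p$, the price $K_p(N,N)$ is $N^{o(1)}$ if and only if $p\in\{1,2\}$.*

The proof is in Appendix B.7.

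## 7 Related Works

*Optimization and extension of mDP mechanisms.* mDP was introduced in [2] and applied to locations in [3]. Bordenabe et al. [4] optimized it by linear programming. The composition rule and the fragmentation problem studied here come from Qiu [1]. Liu and Qiu [5] extend that construction to several levels of grids, and Liu et al. [6] optimize budget allocation for records with several attributes. Our Steps ② and ③ adapt the extension theorem of Borgs et al. [7], which normalizes a McShane envelope [17]. Private localization before a finer computation is also a familiar device [23].

*Random rotations and redundant coordinates.* A random rotation makes the coordinates of a fixed unit vector $O(\sqrt{\log N/N})$. This fact is used in fast dimension reduction [18] and in coordinate-wise private mean estimation [19]. Kashin representations [9, 20] remove the logarithm by adding coordinates. These methods apply to individual vectors or compare the norms on all vectors. They account for linear $f$ in Proposition 1, whereas a nonlinear $f$ can have gradients in every direction. For clustering, random projections [21] and random rotations between $\ell_1$ and $\ell_2$ [22] give guarantees that depend on the number of clusters.

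*Concentration on spheres.* Lemma 2 is a version of a known principle from the study of Dvoretzky's theorem. Its proof follows Schechtman [14], who combined a symmetry argument for increments with Talagrand's majorizing measure theorem. The covering used for Theorem 2 is a weak form of Shephard's tiling of zonotopes [24]. To our knowledge, the two-point inequality, the simulation theorem and the lower bounds on the price are new.

## 8 Conclusion

For Euclidean mDP with bounded loss and a small fixed additive tolerance, dimension-wise composition costs $\Theta(\sqrt N)$ in fixed axes and $\Theta(\sqrt{\log N})$ in the best $N$ axes. A random rotation with an equal split is optimal in the worst case, up to a constant.

The results have three limitations. They do not reduce the exponential number of anchors. The constants are not tuned, so we claim no gain for planar data. For $p\notin\{1,2\}$, our bounds for the best $N$ axes do not match: a factor $\sqrt{\log N}$ remains for $p>2$, and the exponent is open for $1<p<2$.

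## Appendix A: Notation and Cited Results

We write $\gamma$ for a standard normal variable, $G$ for a standard Gaussian vector in $\mathbb R^N$, and $e_j$ for the coordinate vectors. The Gaussian width of $S\subset\mathbb R^N$ is $\mathrm{gw}(S)=\mathbb E\sup_{v\in S}\langle G,v\rangle$. The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$.

**F1 (Lévy; [13, Theorem 5.1.4]).** If $X$ is uniform on the sphere of radius $\rho$ in $\mathbb R^n$ and $\varphi$ is 1-Lipschitz, then $\|\varphi(X)-\mathbb E\varphi(X)\|_{\psi_2}\le C\rho/\sqrt n$.

**F2 (Talagrand; [12, Theorem 4.1]).** Suppose $\|X_v-X_w\|_{\psi_2}\le L|v-w|$ for all $v,w$ in a bounded set $S\subset\mathbb R^N$. For $u\ge0$, with probability at least $1-e^{-u^2}$,
$$\sup_{v,w\in S}|X_v-X_w|\le CL\big(\mathrm{gw}(S)+u\,\mathrm{diam}\,S\big).$$

**F3 (Garnaev–Gluskin [10]; [11, Theorem 1.1]).** For $1\le k<m$, some subspace of $\mathbb R^m$ of dimension $m-k$ satisfies $|\zeta|\le C\sqrt{\ln(em/k)/k}\,\|\zeta\|_1$ for all its vectors $\zeta$. The columns of $W$ in Section 4 are an orthonormal basis of this subspace.

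**F4 (Khintchine; [15]).** For a vector $\sigma$ of independent uniform signs, $\mathbb E|\langle a,\sigma\rangle|\ge|a|/\sqrt2$.

**F5 (Ball [16]).** Hyperplane sections of the unit cube have volume at most $\sqrt2$. Hence, for $\xi$ uniform on $[-1,1]^N$ and $v\ne0$, we have $\Pr[|\langle v,\xi\rangle|\le t]\le\sqrt2\,t/|v|$.

**F6 (McShane [17]).** A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.

## Appendix B: Omitted Proofs

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Split any $\xi\in\mathbb R^m$ into its coordinate-wise clipping to $[-\lambda,\lambda]$ and a remainder. For $v\in B$ we have $\|Wv\|_1\le1$ and $|Wv|\le s^{-1/2}$. Pairing $Wv$ with the two parts gives
$$\|W^\top\xi\|_*\le\lambda+\sqrt Q,\qquad Q=\frac1s\sum_{\ell=1}^m(|\xi_\ell|-\lambda)_+^2 .$$

For Gaussian $\xi$, take $\lambda=\sqrt{2\Lambda}$. The bound $\Pr[|\gamma|>t]\le e^{-t^2/2}$ gives $\mathbb E(|\gamma|-\lambda)_+^2\le2e^{-\Lambda}$, so $\mathbb EQ\le2\eta/e\le\eta$. Since $W^\top\xi$ is standard Gaussian, $\mathbb E\|G\|_*\le\sqrt{2\Lambda}+1\le3\sqrt\Lambda$.

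For Laplace $\xi$, take $\lambda=\Lambda$. Then $\mathbb E(|\xi_\ell|-\lambda)_+^2=2e^{-\Lambda}$, so again $\mathbb EQ\le\eta$. By Markov's inequality, $\|W^\top\xi\|_*\le\Lambda+1\le2\Lambda$ with probability at least $1-\eta$. ∎

*Proof of Lemma 2.* Put $X_v=f(x+Uv)$. Let $|v|=|w|$, and write $a=(v+w)/2$ and $a'=(v-w)/2$. These two vectors are orthogonal.

Conditionally on $Ua$, the vector $Ua'$ is uniform on the sphere of radius $|a'|$ in $(Ua)^\perp$. This space has dimension at least $N-1\ge N/2$. Moreover,
$$X_v-X_w=f(x+Ua+Ua')-f(x+Ua-Ua')$$
is an odd 2-Lipschitz function of $Ua'$, so its conditional mean is zero. Applying F1 conditionally and then averaging gives
$$\|X_v-X_w\|_{\psi_2}\le C|v-w|/\sqrt N .$$

By Lemma 1, $\mathrm{gw}(T)\le3\sqrt\Lambda+\sqrt2\le5\sqrt\Lambda$. For $1\le i\le N$, let $S_i=\{v\in tT:|v|=iR/N\}$. Apply F2 to each nonempty $S_i$. With probability at least $1-Ne^{-u^2}$, the oscillation of $X$ on every $S_i$ is at most $C(5t\sqrt\Lambda+2uR)/\sqrt N$.

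Now take any $v,w\in tT$ of equal length at most $R$. Shrink both radially until their length is a multiple of $R/N$, possibly zero. They stay in $tT$, which is convex and contains 0. The difference $X_v-X_w$ changes by at most $2R/N\le2uR/\sqrt N$. This term is absorbed in $C_1$. ∎

### B.2 Proof of Proposition 1: Two-Point Inequality

Let $J$ be the least positive integer with $2^J\eta\ge2\tau m$. We have $\tau\le2\sqrt{\Lambda N}$, $\Lambda\le6N/\eta$ and $m\le2N$. Thus $2\tau m/\eta\le20(N/\eta)^2$. Since $N/\eta\ge8$, it follows that $J\le2N/\eta$.

For $1\le j\le J$, put
$$t_j=2^j\eta,\qquad R_j=\min\{t_j/\sqrt s,\ \sqrt{2\tau t_j}\},$$
and define
$$D(x,U)=\max_{1\le j\le J}\big(\omega_{t_j,R_j}(x,U)-\kappa t_j/4\big)_+ .$$
Each $\omega_{t,R}$ is the maximum of a continuous function over a fixed compact set, so $D$ is continuous.

*Part (a).* Fix $j$ and $r\ge0$, and write $t=t_j$ and $R=R_j$. Put
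$$u=\frac{\sqrt N\,(\kappa t/8+r)}{C_1R}.$$
We have $t^2/R^2\ge s$ and $t/R^2\ge1/(2\tau)$. By (2),
$$u^2\ge\frac{N\kappa^2s}{64C_1^2}+\frac{N\kappa r}{8C_1^2\tau}=\frac94s\Lambda+9r\ge2s\Lambda+2r .$$
In particular, $u\ge1$. The threshold in Lemma 2 equals $\kappa t/12+\kappa t/8+r$, which is at most $\kappa t/4+r$.

Since $s,\Lambda\ge1$, we have $s\Lambda\ge\Lambda+\ln s\ge\ln(eN/\eta)$. A union bound over $j$ gives
$$\Pr[D(x,U)>r]\le JN\Big(\frac{\eta}{eN}\Big)^2e^{-2r}\le\eta e^{-2r}.$$
Therefore $\mathbb Ee^{D}=1+\int_0^\infty e^r\Pr[D>r]\,dr\le1+\eta$.

*Part (b).* Write $x'=x+Uv$, where $\|v\|_*\le2\tau$. Then
$$|v|^2\le\|v\|_*\|v\|_W\le2\tau\|v\|_W. \tag{4}$$
Together with $\|v\|_W^2\le m|v|^2$, this gives $\|v\|_W\le2\tau m$.

If $\|v\|_W\le\eta$, then $|f(x)-f(x')|\le|v|\le\eta$ and we are done. Otherwise, choose $j\in\{1,\dots,J\}$ with $t_j/2<\|v\|_W\le t_j$. By (1) and (4), $|v|\le R_j$.

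Choose a unit vector $\hat n\perp v$ in the plane of the first two coordinates, and put
$$w=\tfrac12v+\tfrac{\sqrt3}2|v|\,\hat n,\qquad x''=x+Uw .$$
The vectors $v$, $w$, $-v$ and $w-v$ all have length $|v|$. They all lie in $t_jT$, because $v\in t_jB$ and $|v|\le t_j/\sqrt s$.

Use the pair $v,w$ at the base point $x$, and the pair $-v,\,w-v$ at the base point $x'$. This gives
$$|f(x')-f(x'')|\le\omega_{t_j,R_j}(x,U),\qquad|f(x)-f(x'')|\le\omega_{t_j,R_j}(x',U).$$
Adding the two bounds, $|f(x)-f(x')|\le\kappa t_j/2+D(x,U)+D(x',U)$. Since $t_j/2<\|v\|_W$, the claim follows. ∎

### B.3 Proof of Theorem 1: Simulation in Random Axes

The window consists of the points $U(W^\top c+v)$ with $\|v\|_*\le\tau$. Hence $h_y$ is finite and continuous in $(\zeta,c,U)$, and all the averages below are well defined.

*Privacy.* Replace $\zeta$ by $\zeta'$. The density of $c$ changes by a factor of at most $e^{\kappa\|\zeta-\zeta'\|_1}$. For fixed $c$, each $h_y$ is a maximum of functions that are $\kappa$-Lipschitz for $\ell_1$. So the numerator and the denominator in Step ③ each change by at most the same factor.

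Integrating over $c$ shows that the mechanism is $(3\kappa,d_1)$-mDP on $\mathbb R^m$. Its input is $\sqrt m\,A_Ux$. Thus $\mathcal M_U$ is dimension-wise on $A_U$ with budget $3\kappa\sqrt m=O(\sqrt\Lambda)$. By the choice of $s$,
$$\Lambda=O\big(\ln(2+N/(k+1))+\ln(1/\delta)\big).$$

*Accuracy.* Fix $x$ and let $\zeta=WU^\top x$. Then $W^\top c=U^\top x+W^\top\xi/\kappa$. By Lemma 1, $x\in X_c$ with probability at least $1-\eta$, for every $U$.

Suppose $x\in X_c$. Taking $x'=x$ in Step ② gives $h_y\ge f_y(x)-D_y(x,U)$. Every $x'\in X_c$ satisfies $\|U^\top(x'-x)\|_*\le2\tau$, so Proposition 1(b) gives $h_y\le f_y(x)+D_y(x,U)+\eta$. Therefore
$$\sum_y\big|e^{h_y}-z(y\mid x)\big|\le E(U):=\sum_yz(y\mid x)\big(e^{D_y(x,U)+\eta}-1\big).$$

Normalization moves the vector $(e^{h_y})_y$ by $|\sum_ye^{h_y}-1|\le E(U)$ in $\ell_1$. So the distribution in Step ③ is within total variation distance $E(U)$ of $\mathcal M(x)$.

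By Proposition 1(a), $\mathbb E_UE(U)\le e^\eta(1+\eta)-1\le3\eta$. Adding the probability that $x\notin X_c$ gives $4\eta=\delta$. ∎

### B.4 Proof of Corollary 1

Put $\rho=K\epsilon\sqrt N\Delta$. We use twice the fact that two distributions with $\mu\ge e^{-\rho}\nu$ have $\mathrm{TV}(\mu,\nu)\le\rho$.

In any feasible solution, the distributions at two corners of a cell agree within a factor $e^\rho$. Their weighted geometric mean therefore lies between $e^{-\rho}$ times their weighted average and that average. Its total mass is at most 1, so normalization only increases it. Hence the true loss exceeds the objective of the program by at most $\rho$.

Let $\mathcal M$ be any $(\epsilon,d_2)$-mDP mechanism. The restriction of $\mathcal M_U$ to the anchors is feasible. Also, $\mathcal M_U(x)$ is within a factor $e^\rho$ of the distribution at each corner of the cell of $x$. So the objective value of this restriction exceeds the loss of $\mathcal M_U$ by at most $\rho$.

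Thus, for every $U$, any optimal solution has true loss at most that of $\mathcal M_U$ plus $2\rho$. Average over $U$, apply Theorem 1(b), and take the infimum over $\mathcal M$. ∎

### B.5 Proof of Proposition 2: From Gradients to Tasks

*Finitely many directions suffice.* Fix $A\in\mathcal A$. If $g\notin HP_A$, separation and rescaling give a vector $v$ with
$$\langle g,v\rangle>1>H\|Av\|_1 .$$
We may take $v$ rational. By continuity of measure, there is a finite set $V$ such that $H\|Av\|_1<1$ for all $v\in V$ and $\Pr[\max_{v\in V}\langle g,v\rangle>1]>\beta$.

The first condition is open in $A$. By compactness, finitely many such sets $V$ serve all of $\mathcal A$. By the law of large numbers, there are samples $g_1,\dots,g_n$ of $g$ and a number $\beta'>\beta$ with the following property: for each of these sets, at least $\beta'n$ indices $i$ satisfy $\max_{v\in V}\langle g_i,v\rangle>1$.

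For such an index and a maximizing $v$, put $u_i=bv/\langle g_i,v\rangle$. Thus, for every $A\in\mathcal A$, at least $\beta'n$ indices have a vector $u_i$ with
$$\langle g_i,u_i\rangle=b,\qquad\|Au_i\|_1\le b/H. \tag{5}$$
All these vectors come from one finite set that does not depend on $A$.

*The task.* Let $\phi$ be the triangle wave with $\phi(t)=t$ on $[-b/2,b/2]$ and $\phi(t+b)=-\phi(t)$. Take Euclidean balls $Q_1,\dots,Q_n$ of radius $R$ at pairwise $\ell_p$ distance at least $b$. Put $F(x)=\phi(\langle g_i,x\rangle)$ on $Q_i$.

Since $\|g_i\|_q\le1$ and $|F|\le b/2$, the function $F$ is 1-Lipschitz for $\ell_p$ on the union of the balls. Extend it to $\mathbb R^N$ by F6. The prior is uniform on the union, $\mathcal Y=\{-1,1\}$, and the loss is 1 exactly when $yF(x)<0$. The set where $F=0$ has prior probability zero.

*An accurate mDP mechanism.* The mechanism $z(y\mid x)=1/(1+e^{-yF(x)})$ is $(1,d_p)$-mDP. As $R\to\infty$, the value $\langle g_i,x\rangle$ becomes uniform modulo $b$ on $Q_i$. So the loss tends to
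$$\frac2b\int_0^{b/2}\frac{dt}{1+e^t}\le\frac{2\ln2}b<\frac2b .$$

*Dimension-wise mechanisms.* Take one on $A$ with budget $K$, and let $\mathrm{err}(x)$ be its error probability at $x$. Let $i$ satisfy (5). For almost every $x\in Q_i\cap(Q_i-u_i)$, the correct answers at $x$ and $x+u_i$ are opposite. Hence
$$1-\mathrm{err}(x)\le e^{Kb/H}\,\mathrm{err}(x+u_i).$$

This intersection occupies a fraction $1-o(1)$ of $Q_i$ as $R\to\infty$, uniformly in $A$ and $K$. Integrating shows that the mean error on $Q_i$ is at least $(1-o(1))/(1+e^{Kb/H})$. This holds for at least $\beta'n$ balls. A sufficiently large $R$ therefore gives both claims. ∎

### B.6 Proof of Theorem 2: The Euclidean Price

*Upper bound.* Choose $\mathcal M$ with loss within $\eta_0/2$ of $\mathrm{OPT}_2(\epsilon)$. Apply Theorem 1 with $\delta=\eta_0/2$ and integrate part (b) over the prior. Some $U$ then gives loss at most $\mathrm{OPT}_2(\epsilon)+\eta_0$.

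*Lower bound.* Let $A$ be 2-admissible with rows $a_1,\dots,a_m$, where $m=N+k$. We claim that, for every $H>0$,
$$\Pr\big[G\in2H\sqrt N\,P_A\big]\le2^k\binom mk\exp\Big(-\frac N2\Pr\big[|\gamma|>\sqrt8H\big]\Big). \tag{6}$$
If $A$ has rank less than $N$, the left side is zero. So assume that it has rank $N$.

Write a point of $P_A$ as $A^\top\sigma$, where $\sigma$ is a vertex of the polytope of all its representations in $[-1,1]^m$. The rows with $|\sigma_\ell|<1$ are linearly independent. Extend them to a basis consisting of $N$ rows. The other $k$ coefficients are $\pm1$. Thus $P_A$ is covered by at most $2^k\binom mk$ translates of parallelepipeds $\sum_{\ell\in S}[-a_\ell,a_\ell]$, where $S$ indexes a basis.

For any basis $w_1,\dots,w_N$, a translate of $\sum_i[-w_i,w_i]$ has Gaussian measure at most $\prod_i\Pr[|\gamma|\le|w_i|]$. To see this, use Gram–Schmidt coordinates. The matrix with columns $w_i$ is then upper triangular, and its $i$th diagonal entry has modulus at most $|w_i|$. Given $G_{i+1},\dots,G_N$, membership confines $G_i$ to an interval of length at most $2|w_i|$. Among intervals of a given length, the centered one has the largest Gaussian measure.

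Admissibility says that $P_A$ lies in the Euclidean unit ball. Averaging $|A^\top\sigma|^2$ over signs gives $\sum_\ell|a_\ell|^2\le1$. So at least $N/2$ rows in each basis have $|a_\ell|^2\le2/N$. After scaling by $2H\sqrt N$, these rows have length at most $\sqrt8H$. This proves (6).

Put $\theta=(k+1)/N$. Suppose first that $\theta\le\theta_0$, a small absolute constant, and take $H=\frac14\sqrt{\ln(1/\theta)}$. Since $\Pr[|\gamma|>t]\ge e^{-t^2}$ for large $t$, we have $\Pr[|\gamma|>\sqrt8H]\ge\sqrt\theta$. Also, $2^k\binom mk\le(4e/\theta)^{\theta N}$. For small enough $\theta_0$, the right side of (6) is therefore at most
$$\exp\big(N(\theta\ln(4e/\theta)-\sqrt\theta/2)\big)\le e^{-2\theta N}\le e^{-2}.$$

Let $g=G/\max\{2\sqrt N,|G|\}$. Since $\Pr[|G|>2\sqrt N]\le1/4$,
$$\Pr[g\notin HP_A]\ge\tfrac34-e^{-2}>\tfrac13 .$$
Now (3) gives the lower bound.

If $\theta>\theta_0$, only a constant lower bound is needed. It follows from (3) with $g=e_1$ and $H=1/2$. ∎

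### B.7 Proof of Theorem 3: Fixed Axes and Other Norms

*Part (a).* The matrix $N^{-1/q}I$ is $p$-admissible by Hölder's inequality. Since $\|v\|_p\le\|v\|_1$, every $(\epsilon,d_p)$-mDP mechanism is dimension-wise on this matrix with budget $N^{1/q}\epsilon$.

For the lower bound, let $g=e_j$ with $j$ uniform. For diagonal $A$, we have $e_j\in HP_A$ exactly when $H|A_{jj}|\ge1$. The diagonal of an admissible $A$ has $\ell_q$ norm at most 1. For $p>1$ and $H=(N/2)^{1/q}$, at most $N/2$ indices qualify. For $p=1$ and $H=1/2$, none does. Apply (3).

*Part (b).* The first bound follows from (a). For the second, put $\rho=N^{|1/2-1/p|}$.

If $p\le2$, an $(\epsilon,d_p)$-mDP mechanism is $(\rho\epsilon,d_2)$-mDP, and every 2-admissible matrix is $p$-admissible. If $p\ge2$, such a mechanism is $(\epsilon,d_2)$-mDP, and $A/\rho$ is $p$-admissible whenever $A$ is 2-admissible. In both cases $K_p(N,N)\le\rho K_2(N,N)$, and Theorem 2 applies.

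*Part (c).* Let $A$ be $p$-admissible with rows $a_\ell$. For random signs $\sigma$, F4 gives
$$N^{1/p}\ge\mathbb E\|A\sigma\|_1\ge\frac1{\sqrt2}\sum_\ell|a_\ell|\ge\frac1{\sqrt{2N}}\sum_j\|Ae_j\|_1 .$$
If $e_j\in HP_A$, then $H\|Ae_j\|_1\ge1$. For $H=N^{1/2-1/p}/3$, this holds for at most $\sqrt2N/3<N/2$ indices. Apply (3) with $g=e_j$ and $j$ uniform.

*Part (d).* With probability $1/2$, let $g=e_j$ with $j$ uniform. Otherwise, let $g=N^{-1/q}\xi$ with $\xi$ uniform on $[-1,1]^N$.

Suppose that some $p$-admissible $N\times N$ matrix $A$ has $\Pr[g\in HP_A]\ge2/3$. Then each of the two kinds of vector lies in $HP_A$ with probability at least $1/3$. In particular, $P_A$ has positive volume, so $A$ is invertible.

Let $a_\ell$ be the rows of $A$ and $v_\ell$ the columns of $V=A^{-1}$. Then $g\in HP_A$ exactly when $|\langle v_\ell,g\rangle|\le H$ for every $\ell$. Put $\theta=N^{-2/q}$. The two kinds of vector give two constraints.

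- There is a set $I$ of at least $N/3$ indices such that $|V_{j\ell}|\le H$ for all $j\in I$ and all $\ell$.
- By F5, $1/3\le\sqrt2HN^{1/q}/|v_\ell|$. Hence $\theta|v_\ell|^2\le18H^2$ for all $\ell$.

Let $S$ contain each coordinate independently with probability $\theta$, and write $a_S$ for the restriction of a vector $a$ to $S$. By Cauchy–Schwarz,
$$|(a_\ell)_S|\ge\sum_{j\in I\cap S}\frac{|A_{\ell j}V_{j\ell}|}{|(v_\ell)_S|},$$
where terms with $V_{j\ell}=0$ are omitted. For $j\in I$, the two constraints give $\mathbb E[\,|(v_\ell)_S|^2\mid j\in S\,]\le19H^2$. Jensen's inequality then yields
$$\mathbb E|(a_\ell)_S|\ge\frac{\theta}{\sqrt{19}\,H}\sum_{j\in I}|A_{\ell j}V_{j\ell}| .$$

Let $x$ have independent uniform signs on $S$ and zeros elsewhere. Sum over $\ell$, and use F4 and $\sum_\ell V_{j\ell}A_{\ell j}=1$:
$$(\theta N)^{1/p}\ge\mathbb E\|x\|_p\ge\mathbb E\|Ax\|_1\ge\frac{\theta|I|}{\sqrt{38}\,H}\ge\frac{\theta N}{3\sqrt{38}\,H}.$$
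Thus $H>(\theta N)^{1/q}/19$.

Consequently, for $H=(\theta N)^{1/q}/19$, every $p$-admissible $N\times N$ matrix has $\Pr[g\notin HP_A]>1/3$. Since $(\theta N)^{1/q}=N^{(p-1)(2-p)/p^2}$, implication (3) completes the proof. ∎
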